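\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cR{\mathcal{R}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\eps{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}

\title[Erasing a burst of fractional noise]
{ERASING A BURST OF FRACTIONAL NOISE IN LINEAR NEUTRAL STOCHASTIC INTEGRO-DIFFERENTIAL EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear neutral heat equation with a scalar $C^1$ memory kernel $b$ receives a burst of additive fractional noise with Hurst parameter $H\in(\frac12,1)$. We ask whether a localized control can erase its effect at a later time. Without memory and delay this is always possible. Suppose that the neutral coefficient is bounded by $\frac12$ and that $b$ does not vanish identically on $[0,\ell]$. We prove that a burst of length $\ell$ cannot be erased, even with positive probability and by an anticipating control, unless its profile is analytic away from the control region. The constant $\frac12$ and the length $\ell$ are sharp. If moreover $b$ is smooth and the burst avoids finitely many times fixed by the delay, we determine exactly which profiles can be erased. The main tool is a theorem on common gaps of convolution powers. For the equation without noise and delay, and for smooth kernels that are not flat at the origin, we also find all possible sets of null controllability times.
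\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Neutral stochastic integro-differential equations, resolvent operators, fractional Brownian motion, reachable space, convolution powers.

\medskip
\noindent\textbf{AMS Subject Classification:} 60G22; 60H20; 93B05; 45K05.

\section{Introduction}

A random evolution can depend on its past through the forcing or through the medium. The fractional Brownian motion (fBm) of \cite{MV68} is the usual model for a forcing with long memory. Memory of the medium leads to delays and convolution terms, for which Grimmer's resolvent operators \cite{gri82} take the place of semigroups.

Lakhel \cite{lak15} studied controllability in the presence of both effects, with a neutral heat equation with memory as the example. He assumes that the linear input map is invertible, and his control cancels the stochastic convolution at the terminal time. In that example the input map cannot be onto, because its range lies in $H^1_0$ (see the proof of Lemma \ref{lem:erase}). The idea of cancelling the noise still makes sense without invertibility. The ordinary heat equation is null controllable in any time from any open set, so a noise that stops before the terminal time can be erased by a control that starts afterwards. We ask whether this remains true for the equation
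\begin{equation}\label{eq1}
\left\{\begin{aligned}
&z(t)=x(t)+\kappa(t)x(t-r(t)),\qquad 0\le t\le T,\\
&dz(t)=\Big[Az(t)+\int_0^tb(t-s)Az(s)ds+Lu(t)\Big]dt+\sigma(t)dB^H(t),\\
&x(t)=\varphi(t),\qquad -\tau\le t\le0 .
\end{aligned}\right.
\end{equation}
Here $A$ is a negative self-adjoint operator in a Hilbert space $X$, $L$ is a bounded control operator, $b$ is a scalar $C^1$ kernel and the delay $r$ is positive. This is the example of \cite{lak15} in abstract form, with a linear neutral term and no drift. Nonlinear terms are not treated.

For the heat equation controlled from a non-dense open set $\omega$, the answer is as follows. Let the noise have a fixed spatial profile and a $C^1$ amplitude without zeros during an interval of length $\ell$. Suppose that the profile is not analytic outside $\overline\omega$ and that $|\kappa|\le\frac12$. If some control reaches some deterministic state with positive probability, then $b=0$ on $[0,\ell]$, however long ago the noise stopped (Theorem \ref{th1} and Corollary \ref{cor}). With any larger bound on $|\kappa|$, the neutral term can cancel an exponential memory and the conclusion fails. For smooth $b$, and noise that avoids finitely many times, Theorem \ref{th2} gives the exact condition on the profile. If the profile varies in time, erasability can have any threshold in $(\frac12,1)$ for the Hurst parameter.

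The closest earlier results concern the equation without noise and delay. After the example of Guerrero and Imanuvilov \cite{GI13}, Halanay and Pandolfi \cite{HP15} proved that null controllability fails at every time at which the resolvent kernel of $b$ is nonzero. Their obstruction is the limited smoothing of the resolvent operator. For memory in a lower order term, hierarchies of such obstructions were found by Wang, Zhang and Zuazua \cite{WZZ22} for analytic kernels and by Souza and Vanlaere \cite{SV26} for space-dependent ones. A hierarchy gives no information at times where all its members vanish. Pandolfi \cite{pan19} showed that the exceptional times are discrete for a class of possibly singular kernels for which the solution is analytic in time.

A burst of noise tests a whole interval of times. We must therefore decide whether the entire hierarchy can vanish on an interval, without analyticity or sign conditions on $b$. This is done by Lemma \ref{lem:gap} on convolution powers, which we have not found in the literature. We also obtain new results for the equation without noise and delay (Theorem \ref{th3}). Its null controllability times are nowhere dense for every $C^1$ kernel with $0\in\operatorname{supp}b$. If $b$ is smooth and not flat at $0$, only finitely many lie in each bounded interval, and every such set of times occurs.

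Section 2 contains the tools on Wiener integrals, resolvent operators and reachable states. The three theorems are stated and proved in Section 3. Section 4 applies them to the heat equation and shows that they are sharp.

\section{Preliminaries}

The spaces $X$, $Y$ and $U$ are real separable Hilbert spaces, and $C$ denotes constants that may change from line to line. Convolutions are taken on $[0,\infty)$. We identify a locally integrable function with the measure having that density, and write $\delta$ for the Dirac mass at $0$ and $1$ for the constant function. For a measure $m$, $\|m\|$ is the total variation, $\widehat m$ is the Laplace transform, and $m^{*0}=\delta$. A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives.

\subsection{Fractional Brownian motion}

Fix $H\in(\frac12,1)$. Let $B^H=\sum_n\sqrt{\lambda_n}\,e_n\beta^H_n$, where $(e_n)$ is an orthonormal basis of $Y$, $\lambda_n>0$ and $\sum\lambda_n<\infty$. The $\beta_n^H$ are independent real fBm's on a complete probability space $(\Omega,\mathcal F,\P)$, adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The space $\mathcal L_2^0$ of noise coefficients with values in $X$ has the norm $\|\Sigma\|^2_{\mathcal L_2^0}=\sum_n\lambda_n\|\Sigma e_n\|^2$. For deterministic $\Psi\in L^2(0,T;\mathcal L_2^0)$,
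$$\int_0^T\Psi\,dB^H=\sum_n\sqrt{\lambda_n}\int_0^T\Psi(t)e_n\,d\beta_n^H(t).$$
If $f\in L^2(0,T)$ has Fourier transform $\widetilde f$, then (see \cite{PT00})
\begin{equation}\label{fourier}
\|f\|_{\cH}^2:=\E\Big|\int_0^Tf\,d\beta_1^H\Big|^2=c_H\int_\R|\widetilde f(y)|^2|y|^{1-2H}dy .
\end{equation}

\begin{lemma}\label{lem:fbm}
For $f\in L^2(0,T)$, $h\in C^1_c(0,T)$ and $t\in[0,T]$,
$$\|f\|_\cH\le C\|f\|_{L^2},\qquad \Big|\int_0^T fh\,ds\Big|\le C_h\|f\|_\cH,\qquad \|1_{[t,T]}f\|_\cH\le C\|f\|_\cH .$$
\end{lemma}

\begin{proof}
The first bound follows from \eqref{fourier}, since $\widetilde f\in L^2\cap L^\infty$. The second follows from Parseval's identity and the Cauchy--Schwarz inequality. The third expresses the boundedness of the Hilbert transform on $L^2(\R,|y|^{a}dy)$ for $|a|<1$ \cite{HMW73}.
\end{proof}

\subsection{Partial integro-differential equations}

We assume throughout:
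\begin{itemize}
\item[$(\mathcal A.1)$] $A$ is self-adjoint and $A\le-a_0I$ for some $a_0>0$. Its semigroup is $S(t)$.
\item[$(\mathcal A.2)$] $b\in C^1([0,\infty);\R)$.
\end{itemize}
Cutting off $b$ after a given time does not change the equation before that time. Hence \cite{gri82} provides a resolvent operator $R(t)$ for $z'=Az+b*Az$. Define $\rho\in C^1([0,\infty))$ by
\begin{equation}\label{rho}
(\delta+\rho)*(\delta+b)=\delta ,
\end{equation}
and put
$$c=\rho(0)=-b(0),\qquad k=\rho',\qquad \nu=c\delta+k,\qquad\text{so that }\rho=1*\nu .$$
Let $\Gamma_s=(\delta+\rho)*e^{-s\nu}$, the exponential being taken for convolution. Set $\rho_0=\rho$ and $\rho_n=(\delta+\rho)*k^{*n}$ for $n\ge1$. Then $\Gamma_s$ has the atom $e^{-cs}\delta$, and its density at $t-s$ is
\begin{equation}\label{K}
K(t,s)=e^{-cs}\sum_{n\ge0}\frac{(-s)^n}{n!}\rho_n(t-s),\qquad 0\le s\le t .
\end{equation}
The function $K$ is continuous. It is smooth if $b$ is, because convolution is a bounded bilinear map on each $C^m([0,T])$.

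The next formula is essentially that of \cite[Section 2]{HP15}. It is a form of subordination \cite[Chapter 4]{pruss}.

\begin{lemma}\label{lem:rep}
$R(t)=e^{-ct}S(t)+\int_0^tK(t,s)S(s)\,ds$ for $t\ge0$.
\end{lemma}

\begin{proof}
We may assume that $b$ has compact support, so that $\rho$ and $k$ are exponentially bounded. We have $\zeta+\widehat\nu=\zeta(1+\widehat\rho)$. For large $\zeta$, the Laplace transform of the right side is therefore
$$\int_0^\infty e^{-\zeta s}\widehat\Gamma_s(\zeta)S(s)ds=(1+\widehat\rho)(\zeta+\widehat\nu-A)^{-1}=\big(\zeta-(1+\widehat b)A\big)^{-1}=\widehat R(\zeta).$$
\end{proof}

The following lemma is the main tool. When $a=\inf\operatorname{supp}k>0$ it follows from Titchmarsh's convolution theorem, which places $na$ in the support of $\alpha*k^{*n}$. The case that matters to us is $a=0$, where that argument gives nothing.

\begin{lemma}\label{lem:gap}
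Let $k\in L^1_{\rm loc}([0,\infty))$, and let $\alpha$ be a locally finite signed measure on $[0,\infty)$ with $\alpha(\{0\})=1$. Let $0\le p<q$. If $\alpha*k^{*n}$ vanishes on $(p,q)$ for every $n\ge0$, then $k=0$ a.e.\ on $(0,q-p)$.
\end{lemma}

\begin{proof}
We may replace $\alpha$ and $k$ by their restrictions to $[0,q]$. Put
$$M(a)=\sup_{\operatorname{Re}\zeta=a}|\widehat k(\zeta)|,\qquad a\ge0,$$
so that $M(a)\to0$ as $a\to\infty$. Fix $0<\eps<q-p$ and let $d=q-p-\eps$. Given $\zeta$ with $\operatorname{Re}\zeta=a$, define
$$\chi(t)=e^{\zeta t}1_{[0,\eps]}(t),\qquad g_n=\alpha*k^{*n}*\chi,\qquad f_n=g_n1_{[0,q]} .$$
By hypothesis $f_n$ is supported in $[0,p+\eps]$. Hence
\begin{equation}\label{rec}
k*f_n=f_{n+1}+h_n,\qquad h_n=1_{(q,\infty)}\cdot\big((k1_{[d,\infty)})*f_n\big).
\end{equation}
Plancherel's theorem gives $\|e^{-(a+1)t}g_n\|_{L^2}\le\sqrt\eps\,\|\alpha\|M(a+1)^n$. Since $f_n$ lives on $[0,q]$, it follows that $\|e^{-at}f_n\|_{L^1}\le CM(a+1)^n$. Thus, with $C$ independent of $n$ and $\zeta$,
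$$|\widehat f_n(\zeta)|\le CM(a+1)^n,\qquad|\widehat h_n(\zeta)|\le Ce^{-da}M(a+1)^n .$$

Suppose that $|\widehat k(\zeta)|>M(a+1)$. Transforming and iterating \eqref{rec}, we obtain
$$|\widehat f_0(\zeta)|=\Big|\sum_{n\ge0}\frac{\widehat h_n(\zeta)}{\widehat k(\zeta)^{n+1}}\Big|\le\frac{Ce^{-da}}{|\widehat k(\zeta)|-M(a+1)} .$$
On the other hand $\widehat f_0(\zeta)=\eps\int_{[0,p]}e^{-\zeta t}\alpha(dt)$, which tends to $\eps$ as $a\to\infty$, uniformly in $\operatorname{Im}\zeta$. Consequently $M(a)\le M(a+1)+Ce^{-da}$ for all large $a$. Summing over $a,a+1,\dots$ gives $M(a)\le Ce^{-da}$.

By Plancherel's theorem again, $\|e^{-at}(1*k)\|_{L^2}\le Ce^{-da}$ for all large $a$. This forces $1*k=0$ on $(0,d)$. It remains to let $\eps\to0$.
\end{proof}

\subsection{Reachable states}

Let $L\in\mathcal L(U,X)$, and put $W_hu=\int_0^hS(s)Lu(s)ds$ for $u\in L^2(0,h;U)$. Our last two standing assumptions concern only the system without memory.
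\begin{itemize}
\item[$(\mathcal A.3)$] $S(h)X\subset\operatorname{Ran}W_h$ for every $h>0$.
\item[$(\mathcal A.4)$] No space $D(A^j)$ is contained in $\operatorname{Ran}W_1$.
\end{itemize}
By $(\mathcal A.3)$, the space $\cR=\operatorname{Ran}W_h$ does not depend on $h$ \cite{seid79}. It is a Hilbert space for the norm $\|v\|_\cR=\inf\{\|u\|_{L^2}:W_1u=v\}$, which we take to be $+\infty$ outside $\cR$. By the closed graph theorem, $W_h$ and $S(h)$ are bounded with values in $\cR$. We put
$$\cR_j=\{v\in X:\ A^{-j}v\in\cR\},\qquad j\ge0 .$$

For a finite measure $m$ with compact support in $[0,\infty)$, let $S[m]=\int S(s)m(ds)$. Then $S[m]S[m']=S[m*m']$. Let $\cM$ be the Banach algebra of finite measures on $[0,1]$, with convolution truncated at $1$. The use of the semigroup as an operator on $\cR$ follows \cite{ELT22}.

\begin{lemma}\label{lem:reach}
\begin{itemize}
\item[(i)] There are $\phi_i\in X$ such that $\|v\|_\cR^2=\sum_i\langle v,\phi_i\rangle^2$ for all $v\in X$.
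\item[(ii)] $\|S[m]v\|_\cR\le C\|m\|\|v\|_\cR$. If $m$ is supported in $[\eps,\infty)$ with $\eps>0$, then also $\|S[m]v\|_\cR\le C_\eps\|m\|\|v\|$.
\item[(iii)] Let $\eta\in C_c^\infty([0,\infty))$ with $\eta^{(i)}(0)=0$ for $i<j$, and put $m=\eta^{(j)}(0)\delta+\eta^{(j+1)}$. Then $S[\eta]=S[m](-A)^{-j-1}$. If $\eta^{(j)}(0)\ne0$, then $m|_{[0,1]}$ has an inverse $m^{-1}$ in $\cM$, and
$$\|S[m^{-1}]S[\eta]v-(-A)^{-j-1}v\|_\cR\le C\|m^{-1}\|\|m\|\|v\| .$$
\item[(iv)] $\cR_j\subsetneq\cR_{j+1}$ for every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The space $\cR\supset S(1)X$ is dense, so $W_1^*$ is injective. The Gram--Schmidt process gives a total sequence $(\phi_i)$ in $X$ such that $(W_1^*\phi_i)$ is orthonormal. The equation $W_1u=v$ is equivalent to $\langle u,W_1^*\phi_i\rangle=\langle v,\phi_i\rangle$ for all $i$, and (i) follows.

(ii) For $s\le1$ we have $S(s)W_1u=W_2(u(\cdot-s))$, with $u$ extended by zero. For $s\ge\eps$ we have $\|S(s)v\|_\cR\le C_\eps\|v\|$. Since $\|v\|\le C\|v\|_\cR$, both bounds follow from Minkowski's inequality.

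(iii) The identity is obtained by $j+1$ integrations by parts. The inverse exists because Volterra equations of the second kind are solvable. The measure $m^{-1}*m-\delta$ is the restriction of $m^{-1}*m$ to $(1,\infty)$, so (ii) applies to it.

(iv) The operator $A^{-1}=S(1)A^{-1}-S[1_{[0,1]}]$ preserves $\cR$, which gives the inclusion. If it were an equality, the open mapping theorem would give
$$\|Av\|_\cR\le C(\|A^{j+1}v\|+\|v\|_\cR),\qquad v\in D(A^{j+1})\cap\cR .$$
Let $X_n\subset S(1)X$ be the spectral subspace of $-A$ for $[n,n+1)$, and let $M_n$ be the norm of its inclusion in $\cR$. Writing $nv=(A+n)v-Av$ on $X_n$, we get
$$nM_n\le C(n+1)^{j+1}+(C+1)M_n .$$
So $M_n=O(n^j)$, and the Cauchy--Schwarz inequality gives $D(A^{j+1})\subset\cR$. This contradicts $(\mathcal A.4)$.
\end{proof}

For $\Psi\in L^2(0,T;\mathcal L^0_2)$ define
\begin{equation}\label{bracket}
|\Psi|_*^2=\E\Big\|\int_0^T\Psi\,dB^H\Big\|_\cR^2=\sum_{i,n}\lambda_n\|\langle\Psi(\cdot)e_n,\phi_i\rangle\|_\cH^2\in[0,\infty].
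\end{equation}
Part (i) of the next lemma is a case of the classical zero--one law for Gaussian measures. Hilbert--Schmidt conditions in reachable spaces are used for white boundary noise in \cite{MRT26}.

\begin{lemma}\label{lem:gauss}
\begin{itemize}
\item[(i)] If $|\Psi|_*=\infty$, then $\P(\int_0^T\Psi\,dB^H\in v+\cR)=0$ for all $v\in X$.
\item[(ii)] $|\Psi|_*^2\le C\int_0^T\sum_n\lambda_n\|\Psi(t)e_n\|^2_\cR\,dt$.
\item[(iii)] $\sum_n\lambda_n\|\int_0^Th(t)\Psi(t)e_n\,dt\|_\cR^2\le C_h|\Psi|_*^2$ for $h\in C^1_c(0,T)$.
\item[(iv)] If $\Psi$ vanishes outside $[p,q]\subset[0,T]$ and $t\mapsto m_t$ belongs to $C^1([p,q];\cM)$, then $|S[m_\cdot]\Psi|_*\le C|\Psi|_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G=\int_0^T\Psi\,dB^H$ and $G_l=(\langle G,\phi_i\rangle)_{i\le l}$. Then
$$\E e^{-|G_l|^2/2}=\det(I+\operatorname{Cov}G_l)^{-1/2}\le(1+\E|G_l|^2)^{-1/2}.$$
If $|\Psi|_*=\infty$, letting $l\to\infty$ gives $\P(G\in\cR)=0$. For an independent copy $G'$, the difference $G-G'$ has the law of $\sqrt2G$. Hence $\P(G\in v+\cR)^2\le\P(G-G'\in\cR)=0$.

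Parts (ii) and (iii), and the bound $|1_{[s,T]}\Psi|_*\le C|\Psi|_*$, follow by applying Lemma \ref{lem:fbm} to each term of \eqref{bracket}. For a fixed measure $m$, Lemma \ref{lem:reach}(ii) gives $|S[m]\Psi|_*\le C\|m\||\Psi|_*$. Now (iv) follows from Minkowski's inequality and the identity
$$S[m_t]\Psi(t)=S[m_p]\Psi(t)+\int_p^qS[\partial_sm_s]\,1_{[s,T]}(t)\Psi(t)\,ds .$$
\end{proof}

\section{Controllability Results}

In addition to $(\mathcal A.1)$--$(\mathcal A.4)$, we impose the following conditions on the data, all of which are deterministic.
\begin{itemize}
\item[$(\mathcal H.1)$] $\kappa:[0,T]\to\R$, $r:[0,T]\to(0,\tau]$ and $\varphi:[-\tau,0]\to X$ are continuous.
\item[$(\mathcal H.2)$] $\sigma\in L^2(0,T;\mathcal L^0_2)$.
\end{itemize}
A \emph{control} is any random element of $L^2(0,T;U)$. It need not be adapted or have finite moments.

\begin{definition}
As in \cite{lak15}, the mild solution of \eqref{eq1} is the process equal to $\varphi$ on $[-\tau,0]$ for which $z(t)=x(t)+\kappa(t)x(t-r(t))$ satisfies
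$$z(t)=R(t)z(0)+\int_0^tR(t-s)Lu(s)ds+\int_0^tR(t-s)\sigma(s)dB^H(s),\qquad 0\le t\le T.$$
\end{definition}

Since $\min r>0$, one recovers $x$ from $z$ in finitely many steps. Put $t_0=T$ and $\mu_0=1$. As long as $t_i>0$, put $t_{i+1}=t_i-r(t_i)$ and $\mu_{i+1}=-\kappa(t_i)\mu_i$. Let
$$\mu=\sum_{t_i>0}\mu_i\delta_{T-t_i},\qquad R_\mu=\mu*R .$$
If $x_\varphi$ denotes the terminal state without noise and control, then
\begin{equation}\label{xT}
x(T)=x_\varphi+\int_0^TR_\mu(T-s)Lu(s)ds+\Xi,\qquad\Xi=\int_0^TR_\mu(T-s)\sigma(s)dB^H(s).
\end{equation}

\begin{definition}
The noise $\sigma$ is \emph{erasable} if $\P(x(T)=x_1)>0$ for some control and some $x_1\in X$.
\end{definition}

This weak requirement implies a much stronger one.

\begin{lemma}\label{lem:erase}
The noise $\sigma$ is erasable if and only if $|R_\mu(T-\cdot)\sigma|_*<\infty$. In that case some control with $\E\int_0^T\|u\|^2dt<\infty$ gives $x(T)=x_\varphi$ a.s. If $\sigma$ vanishes near $T$, this control can be chosen adapted.
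\end{lemma}

\begin{proof}
We change the control as in \cite[Section 3]{HP15}. By Lemma \ref{lem:rep},
$$\int_0^hR(t)Lu(t)dt=W_h\Big(s\mapsto e^{-cs}u(s)+\int_s^hK(t,s)u(t)dt\Big),$$
and the Volterra operator on the right is an automorphism of $L^2(0,h;U)$. So the left side has the same range as $W_h$. This identity does not use $(\mathcal A.3)$ or $(\mathcal A.4)$, and that range always lies in $D((-A)^{1/2})$.

It follows that the control term in \eqref{xT} lies in $\cR$. If $\sigma$ is erasable, then $\P(\Xi\in x_1-x_\varphi+\cR)>0$, and Lemma \ref{lem:gauss}(i) gives the stated condition.

Conversely, let $0<h<\min(r(T),T)$, so that $R_\mu=R$ on $[0,h]$. The input map then has a bounded right inverse $\Lambda:\cR\to L^2(T-h,T;U)$. Take $u=-\Lambda\Xi$, extended by zero. If $\sigma=0$ on $[T-h,T]$, then $\Xi$ is $\mathcal F_{T-h}$-measurable and $u$ is adapted.
\end{proof}

\begin{definition}
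Let $J\subset(0,T)$ be an open interval. A \emph{burst on $J$} is a noise $\sigma(t)=\theta(t)\Sigma$, where $\Sigma\in\mathcal L^0_2$ and the function $\theta\in L^2(0,T)$ vanishes outside $J$ and is $C^1$ without zeros on $J$. With
$$\gamma_n=\mu*(\delta+\rho)*k^{*n},$$
the \emph{index} $j(J)$ is the least $n\ge0$ such that $\gamma_n$ does not vanish identically on $T-J$. If there is no such $n$, then $j(J)=\infty$.
\end{definition}

We write $Z=\int_0^T\sigma\,dB^H$ for the total noise received by the system. Our main result is the following.

\begin{theorem}\label{th1}
Assume $(\mathcal A.1)$--$(\mathcal A.4)$ and $(\mathcal H.1)$--$(\mathcal H.2)$. Let $J\subset(0,T)$ be an open interval of length $\ell$ and index $j$.
\begin{itemize}
\item[(i)] If $j=\infty$, every noise supported in a compact subset of $J$ is erasable.
\item[(ii)] If $j<\infty$ and $\sigma$ is an erasable burst on $J$, then $Z\in\cR_{j+1}$ a.s.
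\item[(iii)] If $j=\infty$, then $b(t)=b(0)e^{b(0)t}$ on $[0,\ell]$. If in addition $\sup|\kappa|\le\frac12$, then $b=0$ on $[0,\ell]$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $I=T-J$.

\emph{Step 1: proof of (i).} Let $I'\subset(0,T]$ be a compact interval containing no atom of $\mu$. Choose $\eps\in(0,1)$ so that $I'-[0,\eps]$ contains none either. By Lemma \ref{lem:rep}, for $t\in I'$,
\begin{equation}\label{split}
R_\mu(t)=\int_0^\eps K_\mu(t,s)S(s)ds+S[n_t],\qquad K_\mu(t,s)=e^{-cs}\sum_{n\ge0}\frac{(-s)^n}{n!}\gamma_n(t-s).
\end{equation}
Here the measures $n_t$ are supported in $[\eps,T]$ and have uniformly bounded variation.

If $j=\infty$, then $\mu$ has no atom in $I$, since its atoms are those of $\gamma_0$. For $I'\subset I$ and small $\eps$, the integral in \eqref{split} vanishes. By Lemma \ref{lem:reach}(ii), the operators $R_\mu(t)$, $t\in I'$, are uniformly bounded from $X$ to $\cR$. Lemmas \ref{lem:gauss}(ii) and \ref{lem:erase} give (i).

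\emph{Step 2: proof of (ii).} Choose $h\in C_c^\infty(I)$ with $\int h\,d\gamma_j\ne0$. By Lemma \ref{lem:rep} and Fubini's theorem, $\int h(t)R_\mu(t)dt=S[\eta]$, where
$$\eta(s)=\int h(s+t)\,(\mu*\Gamma_s)(dt)=e^{-cs}\sum_{n\ge0}\frac{(-s)^n}{n!}\int h(s+t)\,\gamma_n(dt).$$
Although $b$ is only $C^1$, the function $\eta$ is smooth on $[0,\infty)$, and it vanishes for $s\ge T$. For small $s$ the function $h(s+\cdot)$ is supported in $I$, so the terms with $n<j$ vanish. Thus $\eta^{(i)}(0)=0$ for $i<j$, and $\eta^{(j)}(0)=(-1)^j\int h\,d\gamma_j\ne0$. Lemma \ref{lem:reach}(ii) and (iii) yield
$$\|A^{-j-1}v\|_\cR\le C\big(\|S[\eta]v\|_\cR+\|v\|\big),\qquad v\in X .$$
Apply Lemma \ref{lem:gauss}(iii) to $\Psi=R_\mu(T-\cdot)\sigma$ and the test function $h(T-\cdot)/\theta$. By Lemma \ref{lem:erase} we get $\sum_n\lambda_n\|S[\eta]\Sigma e_n\|_\cR^2<\infty$. Therefore
$$\E\|A^{-j-1}Z\|_\cR^2=\|\theta\|_\cH^2\sum_n\lambda_n\|A^{-j-1}\Sigma e_n\|^2_\cR<\infty .$$

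\emph{Step 3: proof of (iii).} Lemma \ref{lem:gap}, with $\alpha=\mu*(\delta+\rho)$, gives $k=0$ on $[0,\ell]$. On that interval $\rho=c$, so \eqref{rho} reads $b=-c-c\,(1*b)$. Hence $b(t)=b(0)e^{b(0)t}$ there.

Let $w_n=1*\mu*k^{*n}$. Since $\rho=c+1*k$, we have, in the sense of distributions on $(0,\infty)$,
\begin{equation}\label{wn}
\gamma_n=w_n'+cw_n+w_{n+1}.
\end{equation}
The function $w_0(t)=\mu([0,t])$ has a constant value $w$ on $I$. By induction, $w_n=(-c)^nw$ on $I$. But $w_n=0$ on $[0,T]$ when $n\ell>T$, so $cw=0$. If $|\kappa|\le\frac12$, then $|\mu_i|\le2^{-i}$. As $w$ is a finite sum $1+\mu_1+\dots+\mu_i$, it is positive. So $c=0$, and $b=0$ on $[0,\ell]$.
\end{proof}

For smooth kernels, and away from the times $t_i$, the condition in (ii) is exact.

\begin{theorem}\label{th2}
In the setting of Theorem \ref{th1}, let $b\in C^\infty([0,\infty))$ and $j<\infty$, and suppose that $T-\overline J$ contains no atom of $\mu$. Let $\sigma$ vanish outside $J$. Then $\sigma$ is erasable if
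\begin{equation}\label{crit}
Z\in\cR_{j+1}\quad\text{a.s.}
\end{equation}
This condition is also necessary if $\sigma$ is a burst on $J$, or if $\gamma_j$ has no zero in $T-\overline J$.
\end{theorem}

\begin{proof}
Use \eqref{split} with $I'=T-\overline J$. The function $K_\mu$ is smooth on $I'\times[0,\eps]$, and
$$\partial_s^iK_\mu(t,0)=0\quad(i<j),\qquad\partial_s^jK_\mu(t,0)=(-1)^j\gamma_j(t).$$
These identities hold in the interior of $I'$ by the definition of $j$, and on $I'$ by continuity. Take $\chi\in C_c^\infty([0,\eps))$ equal to $1$ near $0$, and set
$$m_t=(-1)^j\gamma_j(t)\delta+\partial_s^{j+1}\big(\chi K_\mu(t,\cdot)\big).$$
Then $t\mapsto m_t$ belongs to $C^1(I';\cM)$. By Lemma \ref{lem:reach}(ii) and (iii), the operators $R_\mu(t)-S[m_t](-A)^{-j-1}$ are uniformly bounded from $X$ to $\cR$. By Lemma \ref{lem:gauss}(i), condition \eqref{crit} is equivalent to $|A^{-j-1}\sigma|_*<\infty$. Parts (ii) and (iv) of that lemma then give $|R_\mu(T-\cdot)\sigma|_*<\infty$, so $\sigma$ is erasable.

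For bursts, necessity is Theorem \ref{th1}(ii). If $\gamma_j$ has no zero in $I'$, then each $m_t$ is invertible and $t\mapsto m_t^{-1}$ belongs to $C^1(I';\cM)$. The operators $S[m_t^{-1}]R_\mu(t)-(-A)^{-j-1}$ are uniformly bounded from $X$ to $\cR$, again by Lemma \ref{lem:reach}. Lemma \ref{lem:gauss}(ii) and (iv) now give the converse implication.
\end{proof}

Finally, let $\sigma=0$ and $\kappa=0$. Denote by $\cN$ the set of times at which every initial state can be steered to $0$. By the proof of Lemma \ref{lem:erase},
$$\cN=\{T>0:\ R(T)X\subset\cR\}.$$
Part (iii) below shows that the duration of the noise is essential in Theorem \ref{th1}. For some kernels with $b(0)\neq0$, any disturbance at a single instant can be erased at prescribed later times.

\begin{theorem}\label{th3}
Assume $(\mathcal A.1)$--$(\mathcal A.4)$.
\begin{itemize}
\item[(i)] If $\cN$ is dense in an interval of length $\ell>0$, then $b=0$ on $[0,\ell]$.
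\item[(ii)] If $b$ is smooth and not flat at $0$, then $\cN$ has finitely many points in every bounded interval.
\item[(iii)] If $\mathcal D\subset(0,\infty)$ has finitely many points in every bounded interval, then $\cN=\mathcal D$ for some smooth kernel $b$ equal to $e^{-t}$ near $0$.
\end{itemize}
\end{theorem}

\begin{proof}
We first note the following fact, whose case $n=0$ is the argument of \cite{HP15}:
\begin{equation}\label{obs}
\text{if }K(t,s)=as^n+o(s^n)\text{ as }s\to0\text{ with }a\ne0,\text{ then }t\notin\cN .
\end{equation}
Indeed, Lemma \ref{lem:rep} gives $R(t)=f(-A)$ with $f(\lambda)\sim a\,n!\,\lambda^{-n-1}$ as $\lambda\to\infty$. Splitting into high and low frequencies, we get $D(A^{n+1})\subset R(t)X+S(1)X$. So $t\in\cN$ would contradict $(\mathcal A.4)$.

\emph{Step 1: proof of (i).} Let $\cN$ be dense in the open interval $I$, and suppose that $\rho_i=0$ on $I$ for all $i<n$. Then $K(t,s)=(-s)^n\rho_n(t)/n!+o(s^n)$ for $t\in I$. By \eqref{obs} and continuity, $\rho_n=0$ on $I$. Thus all $\rho_n$ vanish on $I$, and Theorem \ref{th1}(iii) applies with $\mu=\delta$ and $T=\sup I$.

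\emph{Step 2: proof of (ii).} Suppose that $t_*\ge0$ is an accumulation point of $\cN$. By \eqref{obs}, the smooth functions
$$\partial_s^i\big(e^{cs}K(t,s)\big)\Big|_{s=0}=(-1)^i\sum_{n=0}^i\binom in\rho_n^{(i-n)}(t)$$
vanish on $\cN$, so they are flat at $t_*$. By induction, every $\rho_n$ is flat at $t_*$. By \eqref{rho}, $\rho$ is not flat at $0$, so $t_*>0$.

Now \eqref{wn}, with $\mu=\delta$, shows that $w_n-(-c)^n$ is flat at $t_*$ for every $n$. Since $|w_n(t_*)|\le C^n/n!$, we get $c=0$. We also get
\begin{equation}\label{zero}
k^{*n}(t_*)=w_n'(t_*)=0\qquad\text{for all }n\ge1 .
\end{equation}
As $c=0$ and $\rho$ is not flat at $0$, we have $k(t)=t^{p-1}g(t)$ for an integer $p\ge1$ and a smooth $g$ with $g(0)\ne0$.

Asymptotics for the powers of such kernels are known \cite{eve05}, but a short direct argument suffices. Let $(D_1,\dots,D_n)$ have the Dirichlet distribution with all parameters equal to $p$. Then
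$$k^{*n}(t_*)=\frac{\big((p-1)!\,g(0)\big)^nt_*^{np-1}}{(np-1)!}\ \E\prod_{i=1}^n\frac{g(t_*D_i)}{g(0)} .$$
We have $|g(s)/g(0)|\le e^{Cs}$ on $[0,t_*]$ and $\sum D_i=1$, so the product is bounded uniformly in $n$. Also $\E\sum D_i^2=(p+1)/(np+1)\to0$, so the product tends in probability to $e^{t_*g'(0)/g(0)}$. The expectation is therefore nonzero for large $n$. This contradicts \eqref{zero}.

\emph{Step 3: proof of (iii).} We construct a smooth $\rho$ with zero set $\mathcal D$ such that $K(T,\cdot)$ vanishes near $0$ for each $T\in\mathcal D$, and we define $b$ by \eqref{rho}. Then $\mathcal D\subset\cN$ by Lemmas \ref{lem:rep} and \ref{lem:reach}(ii), and $\cN\subset\mathcal D$ by \eqref{obs} with $n=0$.

Start with $\rho(t)=-e^{-2t}$ on an interval $[0,T_0]$ disjoint from $\mathcal D$. Then $c=-1$, and on this interval $b(t)=e^{-t}$ and $k>0$. Suppose that $\rho$ has been built on $[0,T']$, where either $T'=T_0$, or $T'\in\mathcal D$ is a simple zero of $\rho$. If $\mathcal D$ has no further point, extend $\rho$ smoothly without further zeros. Otherwise let $T$ be the next point of $\mathcal D$, and take a smooth extension $\bar\rho$ without zeros in $(T',T]$. Objects associated with $\bar\rho$ carry a bar.

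If $v$ is smooth and vanishes on $[0,T/2]$, then $v'*v'=0$ on $[0,T]$. Hence $\rho=\bar\rho+v$ satisfies
\begin{equation}\label{lin}
1*\nu^{*n}=1*\bar\nu^{*n}+n\,v*\bar\nu^{*(n-1)}\qquad\text{on }[0,T],\quad n\geq1.
\end{equation}
Put $d=\bar\rho(T)$ and $q=(1*\bar\nu^{*2})(T)$. A bump $v$ with the sign of $d$, placed just to the left of $T$, creates no zero and leaves $d$ unchanged. It adds $2(v*k)(T)$ to $q$. Since $k>0$ near $0$, we may add such a bump to $\bar\rho$ and assume that $q/d\ge5$.

Differentiation shows that $K(T,\cdot)$ is the derivative of
\begin{equation}\label{P}
P(s)=1-(1*e^{-s\nu})(T-s)=\sum_{n\ge1}\frac{(-1)^{n-1}s^n}{n!}(1*\nu^{*n})(T-s).
\end{equation}
Write $\bar P(s)=s\pi(s)$, where $\pi$ is smooth and $\pi(0)=d$. By \eqref{lin},
$$P(s)=s\big[\pi(s)+(e^{-s\bar\nu}*v)(T-s)\big].$$
Let $0<\eps<\min(T/2,T-T')$, and take $\chi\in C_c^\infty([0,\eps))$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Let $v$ solve
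$$(e^{-(T-t)\bar\nu}*v)(t)=-\chi(T-t)\pi(T-t),\qquad0\le t\le T .$$
This is a linear Volterra equation of the second kind. Its leading coefficient is $e^{T-t}$, and its kernel is smooth and independent of $\eps$. So $v$ is smooth, vanishes on $[0,T-\eps]$, and satisfies $|v|\le2|d|$ for small $\eps$. With this choice $P(s)=s(1-\chi(s))\pi(s)$, so $K(T,\cdot)$ vanishes near $0$.

It remains to locate the zeros of $\rho$. By \eqref{lin}, $|1*\nu^{*n}|\le C^n$ on $[0,T]$, uniformly in $\eps$. Also $(1*\nu^{*2})(T-s)=q-2v(T-s)+O(\eps)$ for $0\le s\le\eps$. The first two terms of \eqref{P} therefore give
$$\rho(T-s)=(1-\chi(s))\pi(s)+\frac s2\big[q-2v(T-s)+O(\eps)\big],\qquad0\le s\le\eps .$$
For small $\eps$, both $\pi(s)/d$ and the bracket divided by $d$ are at least $\frac12$. Hence $\rho$ has no zero in $(T',T)$ and a simple zero at $T$. This completes the induction and the proof.
\end{proof}

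\section{Example}

Let $\mathcal O\subset\R^d$ be a bounded smooth domain, and let $\omega\subset\mathcal O$ be a nonempty open set with $\mathcal O\setminus\overline\omega\ne\emptyset$. With $b$, $\kappa$, $r$ and $\varphi$ as in $(\mathcal A.2)$ and $(\mathcal H.1)$, consider
\begin{equation}\label{heat}
\left\{\begin{aligned}
&z(t,\xi)=x(t,\xi)+\kappa(t)x(t-r(t),\xi),\\
&\partial_tz=\Delta z+\int_0^tb(t-s)\Delta z(s,\xi)ds+1_\omega u+\theta(t)\psi(\xi)\frac{d\beta^H}{dt},\\
&z=0\ \text{ on }\partial\mathcal O,\qquad x=\varphi\ \text{ for }-\tau\le t\le0 .
\end{aligned}\right.
\end{equation}
Here $\psi\in X=L^2(\mathcal O)$, $A$ is the Dirichlet Laplacian and $L$ is multiplication by $1_\omega$.

Condition $(\mathcal A.3)$ is the null controllability of the heat equation in any time from any nonempty open set \cite{LR95}. By interior analyticity of solutions of the heat equation, elements of $\cR$ are real analytic in $\mathcal O\setminus\overline\omega$. The same holds for elements of $\cR_j$, which are images of these under $\Delta^j$. A bump function supported in a small ball of $\mathcal O\setminus\overline\omega$ then shows that $(\mathcal A.4)$ holds. Since $Z=\psi\int\theta\,d\beta^H$, Theorems \ref{th1} and \ref{th2} give the following.

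\begin{corollary}\label{cor}
Let the noise in \eqref{heat} be a burst on an interval $J$ of length $\ell$. Suppose that $\sup|\kappa|\le\frac12$ and that $b$ does not vanish identically on $[0,\ell]$. Then $j=j(J)$ is finite. If $\psi\notin\cR_{j+1}$, in particular if $\psi$ is not real analytic in $\mathcal O\setminus\overline\omega$, then
$$\P(x(T)=x_1)=0\qquad\text{for every control and every }x_1\in X .$$
If moreover $b$ is smooth and $T-\overline J$ contains no atom of $\mu$, the burst is erasable if and only if $\psi\in\cR_{j+1}$, and it is then erased by an adapted control.
\end{corollary}

We end with three complements.

\medskip
\noindent\emph{(a) The length $\ell$ is sharp, and every index occurs.} Let $\kappa=0$. If $b=0$ on $[0,\ell]$ and $\ell\le T$, then $(T-\ell,T)$ has infinite index. So suitably placed bursts of any length less than $\ell$ are erasable, whatever their profile.

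Next let $\rho\ne0$ be smooth and supported in $[1,1+\eps]$. Then $k^{*n}$ and $\rho*k^{*(n-1)}$ are supported in $[n,n+n\eps]$. They are nonzero, as their Laplace transforms show. Let $m\ge1$ be an integer with $m\eps<\frac12$ and $m+1\le T$. The index is $m-1$ when $T-J=(m-\frac12,m+\frac12)$, and it is infinite when $T-J=(m+m\eps,m+1)$. By Lemma \ref{lem:reach}(iv), different finite indices give different classes of erasable profiles.

\medskip
\noindent\emph{(b) The constant $\frac12$ is sharp.} Let $b(t)=-e^{-t}$. Then $\rho=1$ and $k=0$, so $\gamma_0=\mu+1*\mu$ and $\gamma_n=0$ for $n\ge1$. Let $a>0$ solve $a+a^2+\dots+a^m=1$. This root decreases to $\frac12$ as $m\to\infty$. Take a constant delay $r=\tau<T/m$, and a continuous $\kappa$ with $|\kappa|\le a$ and
$$\kappa(t_0)=a,\qquad\kappa(t_i)=-a\quad(0<i<m),\qquad\kappa(t_m)=0 .$$
Then $\mu=\delta-\sum_{i=1}^ma^i\delta_{i\tau}$ has total mass zero, so $\gamma_0=0$ on $(m\tau,\infty)$. By Theorem \ref{th1}(i), every noise with compact support in $(0,T-m\tau)$ is erasable, although $b$ has no zero.

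\medskip
\noindent\emph{(c) Every Hurst threshold occurs.} Let $b(t)=e^{-t}$ and $\kappa=0$, and allow a general noise $\sigma\,dB^H$ in \eqref{heat}. Here $\rho(t)=-e^{-2t}$ has no zero. By Theorem \ref{th2}, a noise vanishing near $T$ is erasable if and only if $\E\|A^{-1}Z\|_\cR^2<\infty$.

Fix $H_0\in(\frac12,1)$. The space $\cR_1$ is dense in $X$ and different from $X$, so it contains unit vectors $\psi_n$ with $\|A^{-1}\psi_n\|_\cR\ge e^n$. Define $y_n>0$ by $y_n^{2H_0-1}=\|A^{-1}\psi_n\|_\cR^2$. Take $\lambda_n=n^{-2}$, a nonzero $\theta\in C_c^\infty(0,T)$, and
$$\sigma(t)e_n=n^{-1}\theta(t)\cos(y_nt)\,\psi_n .$$
By \eqref{fourier}, $\|\theta\cos(y\,\cdot)\|^2_\cH$ is comparable to $y^{1-2H}$ as $y\to\infty$. Hence $\E\|A^{-1}Z\|^2_\cR$ is finite exactly when $\sum_nn^{-4}y_n^{2(H_0-H)}$ converges. This coefficient $\sigma$, which does not depend on $H$, is therefore erasable if and only if $H\ge H_0$.

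\end{document}
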